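\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stv}{\sigma_{TV}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Conversion from Total Variation to R\'enyi\\ Policy Space Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy space compression replaces a policy space by a few representatives whose state-action distributions approximate those of all policies. The error is easiest to analyze in total variation, while importance sampling requires the R\'enyi divergence of order $2$. For a single pair of distributions, the first does not control the second. We show that, for convex policy spaces, compressibility in total variation does control compressibility in R\'enyi divergence, with no dependence on the number of states or actions, the discount factor, or the smallest visitation probability. For every regularly decaying bound $\varphi(n)$ on the total variation error of $e^n$ representatives, we determine the worst-case R\'enyi error of $e^k$ representatives up to constant factors. It is finite exactly when $\sum_n\varphi(n)<\infty$. In particular, a rate $n^{-\beta}$ carries over unchanged when $\beta>1$ and gives no guarantee when $\beta\le1$.
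\end{abstract}

\section{Introduction}

Policy search in reinforcement learning becomes cheaper when the samples of one policy can be reused to evaluate others. Methods built on this idea have guarantees that depend on R\'enyi divergences within the policy space \cite{papini,metelli}. This motivated Mutti, Del Col and Restelli \cite{mutti} to introduce policy space compression, in which one looks for a small set of representatives such that every policy is close to one of them in the exponentiated $2$-R\'enyi divergence $D_2$.

Molaei, Restelli, Metelli and Papini \cite{molaei} study the problem statistically. They work first in total variation and then translate the threshold $\stv$ into a R\'enyi threshold $\sigma_2$. Their translation is computed around particular representatives and depends on the number $|SA|$ of state-action pairs. No translation can hold for all pairs of distributions: $(\epsilon,1-\epsilon)$ is within $\epsilon$ of $(\epsilon^3,1-\epsilon^3)$ in total variation, and yet $D_2\ge1/\epsilon$. For this reason, reverse Pinsker inequalities assume a smallest probability or a bounded likelihood ratio \cite{sason,binette}.

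In compression, however, we are free to change the representatives, and convexity makes this freedom useful. The closest earlier result is that of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{compton}. They prove that a compact convex subset of $\mathbb{R}^d_+$ contains $2^{O(d)}$ points such that each of its elements is dominated by one of them up to a constant factor. They use this to turn Hellinger covers of finite mixtures into Kullback--Leibler covers, sharpening bounds of Tang \cite{tang}. The cost of that conversion is exponential in the dimension, however compressible the set may be.

The question of this paper is the following: \emph{if all we know about a convex policy space is how well it compresses in total variation, how well must it compress in R\'enyi divergence?} Suppose that, for every $n$, some $e^n$ policies achieve total variation error $\varphi(n)$. We prove that $e^{O(k)}$ policies achieve $D_2\le1+O(\Psi_\varphi(k))$, where
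\begin{equation}\label{eq:psi}
\Psi_\varphi(k):=\left(\sum_{i=0}^{k-1}\sqrt{4^i\varphi(4^ik)}\right)^{2}+k\sum_{i=k}^{\infty}4^i\varphi(4^ik),
\end{equation}
and that this is optimal for every regular $\varphi$. The first term is the square of a truncated entropy sum of the kind introduced by Dudley \cite{dudley}. The second accounts for the scales that are too fine for $e^k$ policies to resolve.

Sections \ref{sec:prelim} and \ref{sec:problem} set up the problem. In Section \ref{sec:range}, we find a dimension-free threshold above which one policy suffices. Then, in Section \ref{sec:tv}, we show how a total variation compression can be used to improve a R\'enyi representative. Finally, in Section \ref{sec:renyi}, we prove the upper bound (Theorem \ref{thm:upper}) and the lower bound (Theorem \ref{thm:lower}), and combine them (Theorem \ref{thm:main}).

\section{Preliminaries}\label{sec:prelim}

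We write $\|v\|$ for the $\ell_1$ norm of a vector. Positive parts $v_+$, products and inequalities of vectors are taken coordinatewise. We set $0/0=0$ and $c/0=\infty$ for $c>0$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

\subsection{Controlled Markov Processes}

A controlled Markov process (CMP) $(S,A,P,\mu,\gamma)$ consists of finite sets of states and actions, a transition model, an initial distribution and a discount factor $\gamma\in(0,1)$. A policy $\pi_\theta$ induces on $X:=S\times A$ the distribution
\[
d_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a\mid\pi_\theta).
\]
We call a policy space $\Theta$ \emph{convex} if $\Omega:=\{d_\theta:\theta\in\Theta\}$ is compact and convex. The space of all stationary policies is convex in every CMP \cite[Section 6.9]{puterman}. We identify policies with their distributions, which we denote by $p,q,r$.

\subsection{Total Variation and R\'enyi Divergence}

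The two divergences are
\[
D_{TV}(p\|q)=\tfrac12\|p-q\|=\|(p-q)_+\|,\qquad D_2(p\|q)=\sum_{x\in X}\frac{p(x)^2}{q(x)}.
\]
The variance of the importance weight $p/q$ under $q$ is
\[
\chi^2(p\|q):=D_2(p\|q)-1=\sum_{x\in X}\frac{(p(x)-q(x))^2}{q(x)}.
\]
We will bound it by splitting $p$ into a part that lies below an \emph{envelope} $G$ and a remainder.

\begin{lemma}\label{lem:split}
For all distributions $p,q$ and every vector $G\ge0$,
\[
\chi^2(p\|q)\le D_{TV}(p\|q)+2\sum_x\frac{p(x)G(x)}{q(x)}+4\int_1^\infty\|(p-G-tq)_+\|\,dt .
\]
\end{lemma}

\begin{proof}
If $q(x)=0<p(x)$ for some $x$, the right side is infinite, so we may restrict to coordinates with $q(x)>0$. Those with $p(x)<q(x)$ contribute at most $D_{TV}(p\|q)$. For the others, $(p-q)_+\le\min(p,G)+(p-G-q)_+$ gives $(p-q)_+^2\le2pG+2(p-G-q)_+^2$. It remains to use the identity
\begin{equation}\label{eq:layer}
\int_1^\infty(y-tz)_+\,dt=\frac{(y-z)_+^2}{2z}\qquad(y\in\mathbb{R},\ z>0).\qedhere
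\end{equation}
\end{proof}

\subsection{A Concentration Bound across Scales}

The next lemma is a quantitative form of the complete convergence theorem of Hsu and Robbins \cite{hsu}, proved by the usual truncation. What matters for us is that the bound does not grow with the number of terms.

\begin{lemma}\label{lem:hr}
Let $\xi$ have mean zero and variance $v<\infty$, and let $Z_L$ be a sum of $L$ independent copies of $\xi$. If $L_1,\dots,L_k$ are positive integers with $L_{i+1}\ge2L_i$, then for every $b>0$,
\[
\sum_{i=1}^k\E\,(Z_{L_i}-bL_i)_+\le\frac{11v}{b}.
\]
\end{lemma}

\begin{proof}
By rescaling we may take $b=1$, and we may assume $v>0$. Below, $L$ ranges over the $L_i$. A term with $L\le v$ is at most $\sqrt{vL}$, so these terms sum to at most $v/(1-2^{-1/2})<3.5v$.

For $L>v$, write $Z_L=Z'+Z''$, where $Z'$ sums the centered copies of $\xi\one\{|\xi|\le L\}$ and $Z''$ those of $\xi\one\{|\xi|>L\}$. Then
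\[
\E|Z''|\le2L\,\E\big[|\xi|\one\{|\xi|>L\}\big],\qquad
\E (Z')^4\le16L\,\E\big[\xi^4\one\{|\xi|\le L\}\big]+3L^2v^2 .
\]
Since $(z-L)_+\le z^4/(8L^3)$ for all real $z$,
\[
\E(Z_L-L)_+\le2L\,\E\big[|\xi|\one\{|\xi|>L\}\big]+\frac{2}{L^2}\E\big[\xi^4\one\{|\xi|\le L\}\big]+\frac{3v^2}{8L}.
\]
For $y>0$ we have $\sum_{L<y}L\le2y$, $\sum_{L\ge y}L^{-2}\le\frac43y^{-2}$ and $\sum_{L>y}L^{-1}\le2/y$. Hence the terms with $L>v$ sum to at most $(4+\frac83+\frac34)v<7.5v$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

For real $n\ge0$, the best thresholds achievable with at most $e^n$ representatives are
\[
\stv(n):=\min_{\substack{\mathcal C\subseteq\Omega\\|\mathcal C|\le e^n}}\ \max_{p\in\Omega}\ \min_{q\in\mathcal C}D_{TV}(p\|q),\qquad
\sigma_2(n):=\inf_{\substack{\mathcal C\subseteq\Omega\\|\mathcal C|\le e^n}}\ \sup_{p\in\Omega}\ \min_{q\in\mathcal C}D_2(p\|q).
\]
As in \cite{mutti}, representatives must belong to the policy space. In particular, we cannot smooth them with the uniform distribution on $X$, which need not be induced by any policy. We call $\mathcal C\subseteq\Omega$ a \emph{$\delta$-net} of $\Omega$ if every $p\in\Omega$ is within total variation $\delta$ of a point of $\mathcal C$.

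Given $\varphi:[1,\infty)\to(0,1]$, the quantity to be determined is
\[
W_\varphi(k):=\sup\big\{\sigma_2(k)-1\ :\ \stv(n)\le\varphi(n)\text{ for all }n\ge1\big\},
\]
where the supremum runs over all finite CMPs and convex policy spaces.

For $\beta\ge1$, we say that $\varphi$ is \emph{$\beta$-regular} if $n\varphi(n)$ is nonincreasing and $n^\beta\varphi(n)$ is nondecreasing. The first condition is natural, since we will see that $W_\varphi$ is already infinite for $\varphi(n)=1/n$. Regularity is used only to show optimality. The upper bound holds for every convex policy space.

\section{Compression Error Range}\label{sec:range}

We begin with the range of thresholds in which one representative is enough. In \cite{molaei}, the range $\sigma_2\ge|SA|$ is obtained by using the uniform distribution as the representative. We replace $|SA|$ by the area under the curve $\stv$.

\subsection{Geometry of the Problem}

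Let $U(x):=\max_{p\in\Omega}p(x)$. Its mass $\|U\|$ is the cumulative reachability, or coverability, of \cite{xie}. The following theorem says that a multiple of one policy dominates $U$, apart from an envelope of small mass. The eigenvalue estimate in its proof is the volume argument of Carl and Triebel \cite{carl}.

\begin{theorem}\label{thm:envelope}
Let $\Omega$ be a compact convex set of distributions on $X$, and let $N\ge1$ be an integer. There are $q^*\in\Omega$ and $G^*\ge0$ such that
\[
p\le16Nq^*+G^*\quad\text{for all }p\in\Omega,\qquad\|G^*\|\le60\sum_{j>N}\stv(j).
\]
\end{theorem}

\begin{proof}
We take $G^*=(U-16Nq^*)_+$, with $q^*$ chosen to minimize its mass. By the minimax theorem for bilinear functions,
\[
\min_{q\in\Omega}\|(U-16Nq)_+\|=\max_{f\in[0,1]^X}\Big(\|fU\|-16N\max_{q\in\Omega}\|fq\|\Big).
\]
Fix $f$ and put $a:=\max_{q\in\Omega}\|fq\|$. For each $x$, choose $p_x\in\Omega$ with $p_x(x)=U(x)$. Let $M$ be the $X\times X$ matrix whose column $x$ is $fp_x$. Then $\operatorname{tr}M=\|fU\|$. Order the eigenvalues of $M$, with multiplicity, so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Every column has norm at most $a$, so $|\lambda_1|\le a$.

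Let $B$ be the unit ball of $\ell_1$ in $\mathbb{R}^X$, and fix $1\le j\le|X|$. By convexity, every point of $MB$ has the form $f\cdot(sp-(1-s)p')$ with $p,p'\in\Omega$ and $s\in[0,1]$. Round $p$ and $p'$ to a $\stv(j)$-net of size at most $e^j$, and round $s$ to the nearest midpoint of $2^j$ equal subintervals of $[0,1]$. This covers $MB$ by at most $(2e^2)^j$ balls of $\ell_1$ radius
\[
\rho_j:=2\stv(j)+2^{-j}a .
\]
The real Schur form of $M$, with blocks ordered by decreasing modulus, gives a real invariant subspace $E$ of dimension $l\in\{j,j+1\}$ on which all eigenvalues have modulus at least $|\lambda_j|$. Each of our balls meets $E$ in a subset of a translate of $2\rho_j(B\cap E)$. Comparing volumes in $E$ yields
\[
|\lambda_j|^l\le\big|\det M|_E\big|\le(2e^2)^j(2\rho_j)^l ,
\]
so $|\lambda_j|\le4e^2\rho_j\le30\rho_j$. Therefore
\[
\|fU\|\le\sum_j|\lambda_j|\le Na+30\sum_{j>N}\rho_j\le16Na+60\sum_{j>N}\stv(j).\qedhere
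\]
\end{proof}

\subsection{Upper Bound to the Error Threshold}

An envelope is not a policy, but the part of every policy that lies below it can be handled by one representative. This is a standard optimal design argument in the manner of \cite{kiefer}; see \cite{amortila} for related coverage bounds.

\begin{lemma}\label{lem:design}
Let $\Omega$ be a compact convex set of distributions. For every $G\ge0$ there is $q_G\in\Omega$ such that $\sum_xp(x)G(x)/q_G(x)\le\|G\|$ for all $p\in\Omega$.
\end{lemma}

\begin{proof}
Only the coordinates with $G(x)U(x)>0$ matter, and we sum over these. By convexity, some point of $\Omega$ is positive on all of them. Hence so is a maximizer $q_G$ of $\sum_xG(x)\ln q(x)$ over $q\in\Omega$. The derivative at $q_G$ in the direction $p-q_G$ is nonpositive, which gives the claim.
\end{proof}

\begin{proposition}\label{prop:one}
In every convex policy space, a single representative achieves
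\[
\sigma_2(0)\le1+250\sum_{j\ge0}\stv(j).
\]
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:envelope} with $N=1$, and then Lemma \ref{lem:split} with $G=G^*$ and $q=\frac12(q^*+q_{G^*})$. The integrand is at most $D_{TV}(p\|q)\le2\stv(0)$, and it vanishes for $t\ge32$. Thus $\chi^2(p\|q)\le250\stv(0)+4\|G^*\|$.
\end{proof}

The usual volume bound gives $\stv(j)\le2e^{-j/|SA|}$, so this threshold is always $O(|SA|)$.

\section{Analysis using Total Variation}\label{sec:tv}

To benefit from having many representatives, we let the policy $p$ be random and look for a good representative that carries little information about it. Rounding $p$ itself to a net of size $e^n$ may reveal $n$ nats. Instead, we round the average of $p$ and $L-1$ independent copies, which is again a policy by convexity.

\subsection{Rounding an Average of Policies}

\begin{lemma}\label{lem:average}
Let $Q$ be a convex set of distributions with a $\delta$-net of size at most $e^n$. Let $p_1,\dots,p_L$ be i.i.d.\ random elements of $Q$ with finitely many values, and let $Z=p_1+\dots+p_L$. Let $Y$ be the point of the net nearest to $Z/L$, with ties broken by a fixed order. Then
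\[
I(p_1;Y)\le\frac nL,\qquad\E\|(p_1-LY)_+\|\le\delta .
\]
\end{lemma}

\begin{proof}
The pairs $(p_j,Y)$ all have the same law. By independence of the $p_j$,
\[
\sum_jI(p_j;Y)\le I(p_1,\dots,p_L;Y)\le n.
\]
Since all the vectors are nonnegative, $\sum_j(p_j-LY)_+\le(Z-LY)_+$, and the right side has mass at most $L\delta$. Dividing both bounds by $L$ proves the lemma.
\end{proof}

\subsection{Improving a Representative}

We now use Lemma \ref{lem:average} at many scales simultaneously. Mixing the resulting net points would lose a factor that grows with the number of scales. We avoid this by collecting their excess over the current representative into a single envelope.

In this subsection, $Q$ is a compact convex set of distributions, $k\ge1$ is an integer, $n_i:=4^ik$, and $\delta_0\ge\dots\ge\delta_k>0$. We assume that:
\begin{itemize}
\item[(i)] $Q$ has total variation diameter at most $\delta_0$;
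\item[(ii)] $Q$ has a $\delta_i$-net $\mathcal C_i$ of size at most $e^{n_i}$, for $i=1,\dots,k$;
\item[(iii)] there are $q^*\in Q$ and $G^*\ge0$ with $p\le16n_kq^*+G^*$ for all $p\in Q$.
\end{itemize}
We put $T:=n_k\delta_k+\|G^*\|$ and $C_0:=6000$. The point $q_G$ is given by Lemma \ref{lem:design} applied to $Q$.

\begin{lemma}\label{lem:round}
Let $L_1,\dots,L_k$ be positive integers with $L_{i+1}\ge2L_i$. Let $p$ be a random element of $Q$ with finitely many values, and let $q\in Q$ be a fixed point with $V:=\E\chi^2(p\|q)<\infty$. There is a random $q'\in Q$ with finitely many values, jointly distributed with $p$, such that
\[
I(p;q')\le\sum_{i=1}^k\frac{n_i}{L_i},\qquad
\E\chi^2(p\|q')\le\frac V4+C_0\Big(\sum_{i=1}^kL_i\delta_{i-1}+T\Big).
\]
\end{lemma}

\begin{proof}
For each $i$, let $Z_i$ be the sum of $p$ and $L_i-1$ fresh independent copies of $p$. Let $Y_i\in\mathcal C_i$ be the rounding of $Z_i/L_i$, as in Lemma \ref{lem:average}. With $\bar p:=\E p$ and $b:=352$, define
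\[
G_i:=L_i(Y_i-\bar p-bq)_+,\qquad G:=G^*+\sum_{i=1}^kG_i,\qquad q':=\tfrac14(q+\bar p+q^*+q_G)\in Q .
\]

\emph{Information.} The point $q'$ is a function of $Y_1,\dots,Y_k$, and these are conditionally independent given $p$. Hence $I(p;q')\le\sum_iI(p;Y_i)\le\sum_in_i/L_i$.

\emph{Mass of the envelope.} We have
\[
G_i\le(L_iY_i-Z_i)_++(Z_i-L_i\bar p-bL_iq)_+ .
\]
The first vector on the right has mass at most $L_i\delta_i$. For the second, apply Lemma \ref{lem:hr} at each $x$ with $q(x)>0$, taking $\xi=p(x)-\bar p(x)$ and $bq(x)$ in place of $b$. Where $q(x)=0$, we have $p(x)=0$ almost surely because $V<\infty$, and the second vector vanishes. Since $\sum_x\operatorname{Var}(p(x))/q(x)\le V$, we obtain
\begin{equation}\label{eq:mass}
\E\|G\|\le\|G^*\|+\sum_iL_i\delta_i+\frac{11V}{b}.
\end{equation}

\emph{The remainder.} Let $h(t):=\E\|(p-G-tq')_+\|$. By (i), $h(t)\le\delta_0$ for $t\ge1$. For $t\ge4bL_i$,
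\[
G+tq'\ge G_i+L_i(\bar p+bq)\ge L_iY_i ,
\]
so $h(t)\le\delta_i$ by Lemma \ref{lem:average}. By (iii), $h(t)=0$ for $t\ge64n_k$. Consequently,
\begin{equation}\label{eq:rest}
\int_1^\infty h(t)\,dt\le4b\sum_iL_i\delta_{i-1}+64n_k\delta_k .
\end{equation}

Finally, $q'\ge q_G/4$, so Lemmas \ref{lem:split} and \ref{lem:design} give
\[
\E\chi^2(p\|q')\le\delta_0+8\,\E\|G\|+4\int_1^\infty h(t)\,dt .
\]
By \eqref{eq:mass} and \eqref{eq:rest}, this is at most $88V/b+(9+16b)\sum_iL_i\delta_{i-1}+256T$, as required.
\end{proof}

\section{Analysis using R\'enyi Divergence}\label{sec:renyi}

\subsection{Upper Bound to the R\'enyi Threshold given the Total Variation}

We iterate Lemma \ref{lem:round}. The early rounds use little information and incur a large error, which the later rounds contract.

\begin{lemma}\label{lem:fraction}
Assume (i)--(iii), and put $\Lambda:=\sum_{i=0}^{k-1}2^i\sqrt{\delta_i}$. For every finitely supported probability measure $w$ on $Q$, there is $q\in Q$ with
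\[
w\big\{p:\chi^2(p\|q)\le6C_0(\Lambda^2+T)\big\}\ge\tfrac14e^{-32k}.
\]
\end{lemma}

\begin{proof}
For an integer $s\ge0$ and $i=1,\dots,k$, let
\[
L_i^{(s)}:=\left\lfloor\frac{2^s\,2^{i-1}\Lambda}{\sqrt{\delta_{i-1}}}\right\rfloor .
\]
The number inside the floor is at least $1$ and at least doubles when $i$ increases by one. Hence $L^{(s)}_{i+1}\ge2L^{(s)}_i$, and taking the floor loses at most a factor $2$. It follows that
\[
\sum_iL_i^{(s)}\delta_{i-1}\le2^s\Lambda^2,\qquad\sum_i\frac{n_i}{L_i^{(s)}}\le8k\,2^{-s}.
\]

Let $p\sim w$, fix a large integer $J$, and start from the constant $q_{J}:=\E p$. For $s=J-1,\dots,0$, obtain $q_s$ by applying Lemma \ref{lem:round} with the integers $L_i^{(s)}$, conditionally on the value of $q_{s+1}$ and with $q=q_{s+1}$. Writing $V_s:=\E\chi^2(p\|q_s)$, we get
\begin{align*}
V_s&\le\tfrac14V_{s+1}+C_0(2^s\Lambda^2+T),\\
I(p;q_s)&\le I(p;q_{s+1})+I(p;q_s\mid q_{s+1})\le I(p;q_{s+1})+8k\,2^{-s}.
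\end{align*}
The initial value $V_J$ is finite and does not depend on $J$. For $J$ large enough, therefore,
\[
I(p;q_0)\le16k,\qquad V_0\le4^{-J}V_J+2C_0(\Lambda^2+T)\le3C_0(\Lambda^2+T).
\]

By Markov's inequality, the event $\chi^2(p\|q_0)\le6C_0(\Lambda^2+T)$ has probability at least $1/2$. Let $\eta$ be its probability under the product of the laws of $p$ and $q_0$. The data processing inequality, applied to the indicator of the event, gives $I(p;q_0)\ge\frac12\ln(1/\eta)-\ln2$. Thus $\eta\ge\frac14e^{-32k}$, and some value of $q_0$ has the stated property.
\end{proof}

We can now prove the conversion.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every finite CMP, every convex policy space and every integer $k\ge1$,
\[
\sigma_2(36k)-1\le C\left[\left(\sum_{i=0}^{k-1}\sqrt{4^i\stv(4^ik)}\right)^2+k\sum_{i=k}^\infty4^i\stv(4^ik)\right]=C\,\Psi_{\stv}(k).
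\]
\end{theorem}

\begin{proof}
We may assume that $\Omega$ is not a single point, so that $\stv$ is positive. Cover $\Omega$ by at most $e^k$ total variation balls of radius $\stv(k)$, and let $Q$ be the intersection of $\Omega$ with one of them. This set is compact and convex. For every $n$, it has a $2\stv(n)$-net of size at most $e^n$: take an optimal net of $\Omega$ and choose one point of $Q$ from each of its balls that meets $Q$.

Thus (i) and (ii) hold with $\delta_i:=2\stv(n_i)$. Theorem \ref{thm:envelope}, applied to $Q$ with $N=n_k$, gives (iii) with
\[
\|G^*\|\le120\sum_{j>n_k}\stv(j)\le360\sum_{i\ge k}n_i\,\stv(n_i).
\]
In particular, $\Lambda^2+T\le362\,\Psi_{\stv}(k)$.

We first cover the net $\mathcal C_k$ by the greedy method \cite{lovasz}. Apply Lemma \ref{lem:fraction} to the uniform measure on the points of $\mathcal C_k$ not yet covered, remove the points that it covers, and repeat. Each step removes at least a fraction $\frac14e^{-32k}$ of them. Since $|\mathcal C_k|\le e^{n_k}$, the number of steps is at most $4e^{32k}n_k+1\le e^{35k}$. At the end, every $r\in\mathcal C_k$ has a selected point $q\in Q$ with $\chi^2(r\|q)\le6C_0(\Lambda^2+T)$.

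Next, replace each selected $q$ by
\[
\tilde q:=\tfrac13(q+q^*+q_{G^*})\in Q.
\]
Given $p\in Q$, choose $r\in\mathcal C_k$ within total variation $\delta_k$, and let $q$ be its selected point. The quantity $\|(p-G^*-t\tilde q)_+\|$ is at most $\delta_0$ for $1\le t\le3$, is at most $\delta_k+\|(r-tq/3)_+\|$ for $t\ge3$, and vanishes for $t\ge48n_k$. By \eqref{eq:layer},
\[
\int_3^\infty\|(r-tq/3)_+\|\,dt\le\tfrac32\chi^2(r\|q).
\]
Lemmas \ref{lem:split} and \ref{lem:design} now give
\[
\chi^2(p\|\tilde q)\le9\delta_0+6\|G^*\|+192n_k\delta_k+6\chi^2(r\|q).
\]
As $\delta_0\le\Lambda^2$, this is at most a universal multiple of $\Lambda^2+T$. Over all the sets $Q$, we have used at most $e^{36k}$ representatives, all of them in $\Omega$.
\end{proof}

\subsection{Lower Bound to the R\'enyi Threshold given the Total Variation}

The hard instances contain rarely visited states with many available actions. Such states matter little in total variation, but they produce large importance weights.

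\begin{theorem}\label{thm:lower}
For every $\beta\ge1$ there is $c_\beta>0$ such that $W_\varphi(k)\ge c_\beta\Psi_\varphi(k)$ for every $\beta$-regular $\varphi$ and every integer $k\ge1$. This includes the case $\Psi_\varphi(k)=\infty$.
\end{theorem}

\begin{proof}
Put $\varphi_i:=\varphi(4^ik)$, $u_i:=4^i\varphi_i$ and $\Gamma:=\sum_{i<k}\sqrt{u_i}$. The sequence $u_i$ is nonincreasing. Define
\[
m_i:=\left\lceil\frac{k\sqrt{u_i}}{\Gamma}\right\rceil,\qquad
R_i:=\left\lceil\frac{4^{i+1}k}{m_i}\right\rceil,\qquad
\kappa:=640(\beta+1),\qquad c:=\frac{1}{2(4\kappa)^\beta}.
\]
Then $1\le m_i\le k$ and $4\le R_i\le5\cdot4^ik/m_i$. Moreover, $m_i=1$ for $i\ge k$.

\emph{The process.} Fix an integer $J\ge k$. For $i=0,\dots,J$, level $i$ consists of $128m_i$ states, each with initial probability $c\varphi_i/(128m_i)$. The total mass of the levels is at most $\frac43c<1$, and one further state receives the remaining mass. Every state is absorbing, so $d_\theta(s,a)=\mu(s)\pi_\theta(a|s)$ for any $\gamma$. The policy space consists of all stationary policies that use only the first $R_i$ actions at level $i$ and only the first action in the further state. It is convex.

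\emph{Total variation.} The restrictions of the distributions to level $i$ lie in an $\ell_1$ ball of radius $c\varphi_i$ and dimension $128m_iR_i\le640\cdot4^ik$. By the volume bound for separated sets, for $\eta\in(0,1]$, at most $(2/\eta)^{640\cdot4^ik}$ of these restrictions approximate all the others within $\ell_1$ distance $2\eta c\varphi_i$.

Fix $j\ge0$. Use $\eta=4^{-(\beta+1)(j-i)}$ at each level $i<j$, and a single restriction at each level $i\ge j$. The levels can be combined freely. This gives a net whose radius is, by regularity, at most
\[
\sum_{i<j}c\varphi_i4^{-(\beta+1)(j-i)}+\sum_{i\ge j}c\varphi_i\le\Big(\frac13+\frac43\Big)c\varphi_j\le2c\varphi_j .
\]
The logarithm of its size is at most
\[
640\cdot4^jk\sum_{t\ge1}4^{-t}\big(\ln2+(\beta+1)t\ln4\big)\le\kappa4^jk,
\]
and it is $0$ when $j=0$. Given $n\ge1$, take the largest $j\ge0$ with $\kappa4^jk\le n$, or $j=0$ if there is none. In both cases $n\le4\kappa\cdot4^jk$, and so
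\[
\stv(n)\le2c\varphi_j\le2c(4\kappa)^\beta\varphi(4\kappa\cdot4^jk)\le\varphi(n).
\]

\emph{R\'enyi divergence.} Let $p$ be induced by the deterministic policy whose actions $a_s$ are drawn independently and uniformly among the allowed ones. For a fixed representative $q$ with policy $\pi$,
\[
\chi^2(p\|q)=\sum_s\mu(s)\left(\frac1{\pi(a_s|s)}-1\right),
\]
and all the terms are nonnegative. At a state of level $i$, the event $\pi(a_s|s)\le2/R_i$ has probability at least $1/2$. On this event, the term of that state is at least
\[
\frac{\mu(s)R_i}{4}\ge v_s:=\frac{cku_i}{128m_i^2},\qquad\text{where}\quad v_s\le v:=\frac{c\Gamma^2}{128k}.
\]
Let $F:=\sum_sv_s=c\sum_{i\le J}ku_i/m_i$, the first sum running over the states of all levels.

The indices $i<k$ with $\sqrt{u_i}\ge\Gamma/(2k)$ contribute at least $\Gamma/2$ to the sum defining $\Gamma$. For them $m_i\le2k\sqrt{u_i}/\Gamma$, so $ku_i/m_i\ge\Gamma\sqrt{u_i}/2$. Hence
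\[
F\ge c\left(\frac{\Gamma^2}{4}+k\sum_{i=k}^Ju_i\right).
\]
We have shown that $\chi^2(p\|q)$ dominates a sum of independent variables with values in $[0,v]$ and total mean at least $F/2$. The multiplicative Chernoff bound gives
\[
\Pr\big(\chi^2(p\|q)\le F/4\big)\le e^{-F/(16v)}\le e^{-2k}.
\]
By a union bound, for any $e^k$ or fewer representatives, some $p$ has $\chi^2$ divergence above $F/4$ from each of them. Thus $W_\varphi(k)\ge F/4$. Letting $J\to\infty$ proves the theorem with $c_\beta=c/16$.
\end{proof}

\subsection{Number of Representative Policies}

The two bounds match.

\begin{theorem}\label{thm:main}
For every $\beta\ge1$ there are $c_\beta,C_\beta>0$ such that, for every $\beta$-regular $\varphi$ and every integer $k\ge36$,
\[
\boldsymbol{c_\beta\,\Psi_\varphi(k)\ \le\ W_\varphi(k)\ \le\ C_\beta\,\Psi_\varphi(k)}.
\]
In particular, $W_\varphi(k)$ is finite if and only if $\sum_{n\ge1}\varphi(n)<\infty$.
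\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}, whose notation we keep. Let $k':=\lfloor k/36\rfloor$, so that $k\le72k'$. Theorem \ref{thm:upper} and regularity give
\[
W_\varphi(k)\le C\,\Psi_\varphi(k')\le72^\beta C\Big(\Gamma^2+k'\sum_{i\ge k'}u_i\Big).
\]
For $i\ge k'$, monotonicity gives $k'\sqrt{u_i}\le\Gamma$, and hence $k'\sum_{k'\le i<k}u_i\le\Gamma^2$. The expression in parentheses is therefore at most $2\Psi_\varphi(k)$. The last assertion follows from Cauchy's condensation test.
\end{proof}

Evaluating \eqref{eq:psi} gives the following orders, with constants that depend only on the exponent.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{lll}
\hline
\text{Total variation bound }\varphi(n)&\text{Range}&\text{Order of }W_\varphi(k)\\
\hline
n^{-\beta}&\beta>1&k^{-\beta}\\
n^{-1}(\ln en)^{-a}&a>2&k^{-1}(\ln k)^{2-a}\\
n^{-1}(\ln en)^{-a}&a=2&k^{-1}(\ln k)^{2}\\
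n^{-1}(\ln en)^{-a}&1<a<2&k^{1-a}\\
n^{-1}(\ln en)^{-a}&0\le a\le1&\infty\\
n^{-\beta}&0<\beta\le1&\infty\\
\hline
\end{array}
\]
The last row follows from the case $\beta=1$, since $W_\varphi$ is monotone in $\varphi$. The first row says that, for $\beta>1$, the threshold $\sigma_2=1+\epsilon$ is reached with $\exp(O(\epsilon^{-1/\beta}))$ policies for $0<\epsilon\le1$. Up to a constant in the exponent, this is the number assumed for $\stv=\epsilon$, and it cannot be reduced in general.

Convexity is necessary. Let $\varphi$ be regular, and take an absorbing state of initial probability $\varphi(m)$ with $R=\lfloor e^m\rfloor$ actions. Put the remaining mass on an absorbing state with one allowed action, and let $\Theta$ contain only the $R$ deterministic policies. Then $\stv(n)\le\varphi(m)\le\varphi(n)$ for $1\le n<m$, and $\stv(n)=0$ for $n\ge m$. Given any $K$ representatives, even stochastic ones, some action has probability at most $K/R$ under each of them. The corresponding policy has $\chi^2$ divergence at least $\varphi(m)(R/K-1)$ from all of them, and this tends to infinity with $m$.

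\section{Conclusion}

Total variation does not control the R\'enyi divergence between two policies, but it does control the R\'enyi compressibility of a convex policy space. The conversion is given by $\Psi_\varphi$, involves no parameter of the process, and is optimal up to constants in the worst case for every regular $\varphi$. The upper bound uses only convexity, so it applies to any compact convex set of distributions on a finite set.

Our results concern the existence and size of compressions in a given process, and we have not tried to optimize the constants. They leave open whether the representatives can be computed efficiently from a total variation compression, and what the optimal conversion is for R\'enyi divergences of higher order.

\begin{thebibliography}{99}

\bibitem{amortila} P.~Amortila, D.~J. Foster and A.~Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024. arXiv:2403.06571.

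\bibitem{binette} O.~Binette. A note on reverse Pinsker inequalities. \emph{IEEE Transactions on Information Theory}, 2019. arXiv:1805.05135.

\bibitem{carl} B.~Carl and H.~Triebel. Inequalities between eigenvalues, entropy numbers, and related quantities of compact operators in Banach spaces. \emph{Mathematische Annalen}, 251, 1980.

\bibitem{compton} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1, 1967.

\bibitem{hsu} P.~L. Hsu and H.~Robbins. Complete convergence and the law of large numbers. \emph{Proceedings of the National Academy of Sciences}, 33, 1947.

\bibitem{kiefer} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

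\bibitem{lovasz} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13, 1975.

\bibitem{metelli} A.~M. Metelli, M.~Papini, P.~D'Oro and M.~Restelli. Policy optimization as online learning with mediator feedback. \emph{AAAI}, 2021.

\bibitem{molaei} M.~Molaei, M.~Restelli, A.~M. Metelli and M.~Papini. Statistical analysis of policy space compression problem. arXiv:2411.09900, 2024.

\bibitem{mutti} M.~Mutti, S.~Del Col and M.~Restelli. Reward-free policy space compression for reinforcement learning. \emph{AISTATS}, 2022. arXiv:2202.11079.

\bibitem{papini} M.~Papini, A.~M. Metelli, L.~Lupo and M.~Restelli. Optimistic policy optimization via multiple importance sampling. \emph{ICML}, 2019.

\bibitem{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{sason} I.~Sason and S.~Verd\'u. Upper bounds on the relative entropy and R\'enyi divergence as a function of total variation distance for finite alphabets. arXiv:1503.03417, 2015.

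\bibitem{tang} J.~Tang. \emph{Divergence Covering}. PhD thesis, Massachusetts Institute of Technology, 2022.

\bibitem{xie} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023. arXiv:2210.04157.

\end{thebibliography}

\end{document}
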